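# Accelerated Mirror Descent without Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated mirror descent couples two gradient maps, that of the objective and that of a distance generating function. We determine how much acceleration survives when they are replaced by nonlinear monotone maps that are not gradients. Suppose both maps are Lipschitz, and the numerical ranges of their Jacobians lie in sectors of half-angles $\theta_g,\theta_\Phi<\pi/2$. We prove that the optimal deterministic rate is, up to logarithmic factors,
$$k^{-p},\qquad p=2-\tfrac{2}{\pi}(\theta_g+\theta_\Phi).$$
The upper bound is global and holds in every norm. This fills in the range between the $1/k^2$ rate of convex minimization and the $1/k$ rate of monotone variational inequalities. In particular, the optimal exponent for $m$-cyclically monotone operators is $2-2/m$. The proof replaces the Lyapunov function by an inequality obtained from a holomorphic extension of the trajectory. We also show that the original accelerated mirror descent ODE keeps its guarantee only when its mirror map is the gradient of a convex function.

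## 1 Introduction

Let $E=\mathbb R^n$ carry a norm $\|\cdot\|$, and let $\mathcal X\subseteq E$ be closed and convex. Given a Lipschitz monotone *field* $g:E\to E^*$, we seek $x\in\mathcal X$ such that $\langle g(x),x-u\rangle$ is at most a small tolerance for all $u\in\mathcal X$. When $g=\nabla f$, this quantity bounds $f(x)-f(u)$. The geometry is accessed through a *link* $\Phi:E^*\to\mathcal X$. In mirror descent the link is a mirror map, that is, the gradient of a convex function $\psi^*$.

With a mirror map, the optimal rate is $1/k^2$ for gradient fields [16] and $1/k$ for monotone fields [15]. Krichene, Bayen and Bartlett [12] explained the first rate by an ODE in which a dual variable accumulates the field and a primal variable averages the link. Their Lyapunov function contains both potentials, $f$ and $\psi^*$, as do later analyses [6, 10]. We ask whether acceleration needs these potentials, and what is lost without them.

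The closest earlier results concern linear problems. There the best rate is governed by polynomial approximation on a set containing the spectrum [7], and the effect of a corner of that set goes back to Szegő [17]. Azizian et al. [2] apply this approach to games, with guarantees for affine fields or near a solution. Spectral arguments do not give global nonlinear guarantees, as the heavy-ball method shows [8]. For nonlinear fields, Chen, Lan and Ouyang [5] accelerate a gradient term that is given separately, but the monotone remainder still contributes a $1/k$ term. Gunasekar, Woodworth and Srebro [9] remove the potential from unaccelerated mirror descent. For the nonlinear classes studied here, we know of no earlier global rate better than $1/k$ at any positive angle.

We measure the failure of a map to be a gradient by an angle, and show that the exponent decreases linearly in the two angles. Some cases are listed below. The first and last rows are classical.

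| Field | Link | Optimal exponent |
|---|---|---|
| gradient | mirror map | $2$ |
| $m$-cyclically monotone, $m\ge3$ | mirror map | $2-2/m$ |
| gradient | $m$-cyclically monotone, $m\ge3$ | $2-2/m$ |
| monotone | mirror map | $1$ |

Thus monotonicity along triangles already improves $1/k$ to $k^{-4/3}$, up to logarithms.

Section 2 reviews the ODE and defines the angles. In Section 3 we prove that the ODE requires a mirror map (Theorem 1), and derive the inequality that takes the place of a potential. In Section 4 we find an exact discrete version of this inequality, design a method from it, and prove its rate (Theorems 2 and 3). The passage from an inequality to a stable iteration follows the multiplier and factorization technique of Zames and Falb [19], which entered the analysis of algorithms in [13]. The new ingredient is a multiplier with the sharp low-frequency phase for nonlinear maps that have no potential. Section 5 gives the matching lower bounds (Theorem 4).

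## 2 Accelerated mirror descent and sectorial maps

### 2.1 The ODE with a general link

For $r\ge2$, consider
$$\dot X=\frac rt\big(\Phi(Z)-X\big),\qquad \dot Z=-\frac tr\nabla f(X),\qquad Z(0)=z_0,\quad X(0)=\Phi(z_0).\tag{1}$$
If $\Phi=\nabla\psi^*$ and $\Phi(z^\star)$ minimizes $f$, then [12, Theorem 2] gives
$$f(X(t))-f^\star\le r^2D_{\psi^*}(z_0,z^\star)/t^2,$$
where $D_{\psi^*}$ is the Bregman divergence. The proof uses the fact that $\langle\nabla f(X),\dot X\rangle$ and $\langle\dot Z,\Phi(Z)\rangle$ are total derivatives.

### 2.2 Sectorial maps

Let $V$ be a finite-dimensional normed space and $\theta\in[0,\pi/2]$. A Lipschitz map $F:V\to V^*$ is **$\theta$-sectorial** if, almost everywhere, its Jacobian $J$ satisfies
$$\langle Ju,u\rangle\ge0,\qquad \cos\theta\,\big|\langle Ju,v\rangle-\langle Jv,u\rangle\big|\le\sin\theta\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)\tag{2}$$
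for all $u,v\in V$. Equivalently, $\langle J(u+iv),u-iv\rangle$ lies in the closed sector $|\arg|\le\theta$. For linear maps this is the angle-boundedness used in the theory of Hammerstein equations [3].

Condition (2) does not involve the norm, and it defines a closed convex cone of matrices. It is therefore preserved by sums and by mollification. It is also preserved by $F\mapsto A^\top F(A\,\cdot+b)+b'$. The $0$-sectorial maps are the Lipschitz gradients of convex functions, and the $\pi/2$-sectorial maps are the Lipschitz monotone maps.

A map is $m$-cyclically monotone if $\sum_{j=1}^m\langle F(x_j),x_j-x_{j-1}\rangle\ge0$ whenever $x_0=x_m$. A linear map has this property if and only if it is $\pi/m$-sectorial [1]. Shrinking the cycle to a point shows that Jacobians inherit the property. So every Lipschitz $m$-cyclically monotone map is $\pi/m$-sectorial.

### 2.3 The regularized problem

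Except in Section 3.1, we assume that $g:E\to E^*$ is $\theta_g$-sectorial and $L_g$-Lipschitz, that $\Phi:E^*\to\mathcal X$ is $\theta_\Phi$-sectorial and $L_\Phi$-Lipschitz, and that
$$p=2-\tfrac2\pi(\theta_g+\theta_\Phi)>0.$$
One of the angles may equal $\pi/2$. The letters $c,C$ denote positive constants that depend only on the angles.

Fix $z_0\in E^*$ and put $x_0=\Phi(z_0)$. For $0<\mu\le L_gL_\Phi$, let $\kappa=L_gL_\Phi/\mu$ and consider
$$\Psi(z):=z-z_0+\mu^{-1}g(\Phi(z))=0.\tag{3}$$
When both potentials exist, (3) is the optimality condition for minimizing $f+\mu D_\psi(\cdot,x_0)$. Multiplying the norm by a constant leaves $\kappa$ unchanged. We can therefore arrange that $g/\mu$ and $\Phi$ are both $\sqrt\kappa$-Lipschitz. We call this the *balanced norm*.

**Lemma 1.** *(a) If $F$ is $\theta$-sectorial and $L$-Lipschitz with $\theta<\pi/2$, then*
$$\|F(x)-F(y)\|_*^2\le(1+\tan\theta)^2L\,\langle F(x)-F(y),x-y\rangle.$$
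*(b) The map $\Psi$ is a bijection, and $\|z-z'\|_*\le C\kappa\|\Psi(z)-\Psi(z')\|_*$.*

The proof is in the supplementary material. We write $\bar z$ for the solution of (3), and $\bar x=\Phi(\bar z)$.

## 3 Continuous-time dynamics

### 3.1 The ODE requires a mirror map

The first result is a converse to [12, Theorem 2]. Its mechanism is the instability that circulatory forces cause in mechanical systems [11].

**Theorem 1.** *Let $\Phi:E^*\to E$ be $C^1$ and Lipschitz, and let $r\ge2$. The following are equivalent.*

1. *$\Phi$ is the gradient of a convex function.*
2. *For every $z^\star$ and every convex quadratic $f$ minimized over $E$ at $\Phi(z^\star)$, there is $A<\infty$ such that the solutions of (1) satisfy $f(X(t))-f^\star\le A\|z_0-z^\star\|_*^2/t^2$ for all $z_0$ and all $t>0$.*

*Proof.* The first statement implies the second by [12]. Assume the second. Let $x^\star=\Phi(z^\star)$ and $J=D\Phi(z^\star)$, and let $f$ have Hessian $H\succ0$. In integral form, (1) reads
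$$X(t)=r\int_0^1s^{r-1}\Phi(Z(st))\,ds,\qquad Z(t)=z_0-\int_0^t\frac srH(X(s)-x^\star)\,ds.$$
Take $z_0=z^\star+\epsilon h$. By Grönwall's inequality, $(X-x^\star)/\epsilon$ converges locally uniformly, as $\epsilon\to0$, to the solution of the linearized system. That solution is
$$Y(t)=\mathcal J(t^2JH)Jh,\qquad \mathcal J(\lambda)=\sum_{j\ge0}\frac{(-\lambda)^j}{\prod_{i=1}^j2i(2i+r)}.$$
By assumption $Y$ is bounded for every real $h$, hence also for every complex $h$.

The function $\mathcal J(\lambda)$ is a constant multiple of $\lambda^{-r/4}J_{r/2}(\sqrt\lambda)$, where $J_{r/2}$ is the Bessel function. So $\mathcal J(t^2\lambda)$ grows exponentially unless $\lambda\in[0,\infty)$. Eigenvectors of $JH$ with nonzero eigenvalue lie in the complex range of $J$. Therefore the spectrum of $JH$ lies in $[0,\infty)$ for all $H\succ0$, and by continuity for all $H\succeq0$.

Matrices $H$ of rank one give $\langle u,Ju\rangle\ge0$. Next let $U:\mathbb R^2\to E^*$, and write
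$$U^\top JU=S+\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix},\qquad S=S^\top\succeq0.$$
Take $H=UGU^\top$ with $G=(S+\epsilon I)^{-1}$. The eigenvalues of $U^\top JUG$ are real, so
$$4\det G\,(\det S+\sigma^2)\le(\operatorname{tr}SG)^2\le4.$$
Thus $\det S+\sigma^2\le\det(S+\epsilon I)$, and letting $\epsilon\to0$ gives $\sigma=0$. Hence $D\Phi$ is symmetric and positive semidefinite everywhere. $\square$

### 3.2 A substitute for the potential

Without a potential, $\int\langle F(X),\dot X\rangle\,dt$ need not vanish on a closed path. It can still be controlled by filling the path with a harmonic surface. Harmonic extension is a standard way to localize the half-Laplacian [4].

**Lemma 2.** *Let $F$ be $C^1$ and $\theta$-sectorial. Let $H$ be holomorphic near the half-plane $\{\operatorname{Im}\tau\ge y_0\}$, with values in $V+iV$. Suppose that $H=\mathcal O(|\tau|^{-1})$ and $H'=\mathcal O(|\tau|^{-2})$ at infinity in this half-plane. Then*
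$$\int_{\mathbb R}\Big\langle F\big(\operatorname{Re}H(t+iy_0)\big),\operatorname{Re}\big(e^{-i\theta}H'(t+iy_0)\big)\Big\rangle\,dt\ge0.$$

*Proof.* Write $\tau=t+iy$, $u=\operatorname{Re}H$ and $v=\operatorname{Re}(e^{-i\theta}H)$. The Cauchy–Riemann equations give
$$v_t=\cos\theta\,u_t-\sin\theta\,u_y,\qquad v_y=\cos\theta\,u_y+\sin\theta\,u_t.$$
With $J=DF(u)$, the exterior derivative of $\langle F(u),dv\rangle$ has density
$$\langle Ju_t,v_y\rangle-\langle Ju_y,v_t\rangle=\cos\theta\big(\langle Ju_t,u_y\rangle-\langle Ju_y,u_t\rangle\big)+\sin\theta\big(\langle Ju_t,u_t\rangle+\langle Ju_y,u_y\rangle\big).$$
This is nonnegative by (2). Apply Green's theorem on large half-discs. The contribution of the arc tends to zero. $\square$

The lemma suggests the value of $p$. It replaces the derivative, whose symbol has phase $\pi/2$, by the operator $\cos\theta\,\partial_t+\sin\theta\,|\partial_t|$, whose symbol has phase $\pi/2-\theta$. Together the two maps should tolerate a phase lag of $\pi-\theta_g-\theta_\Phi$. This is the lag of an integration of order $p$, whereas (1) integrates twice. The next section turns this heuristic into a proof.

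## 4 Discretization

### 4.1 An exact discrete inequality

An algorithm knows $F$ only at its iterates. We therefore choose $H$ so that the boundary integral in Lemma 2 involves no other values of $F$. On alternate intervals we make either $\operatorname{Re}H$ or $\operatorname{Re}(e^{-i\theta}H)$ constant. These are the boundary conditions of a Hall plate with point-to-point insulation between its electrodes, a problem solved by conformal mapping in [18].

For a sequence $x$, write $\hat x(\omega)=\sum_jx_je^{-ij\omega}$.

**Lemma 3.** *For each $\theta\in[0,\pi/2]$ there is a real sequence $(q_j)_{j\in\mathbb Z}$ with the following properties.*

*(a) On $[0,2\pi]$ we have $\hat q(\omega)=2\sin(\omega/2)e^{i\chi(\omega)}$, where $\chi$ is smooth, $|\chi|\le\pi/2$ and $\chi(0)=\pi/2-\theta$. Moreover $q_j=\mathcal O(j^{-2})$.*

*(b) For every $\theta$-sectorial $F$ with $F(0)=0$, and every finitely supported sequence $(x_k)$ in $V$,*
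$$\sum_{k,j}q_{k-j}\langle F(x_k),x_j\rangle\ge0.\tag{4}$$

*Proof.* If $\theta=0$, take $\hat q=1-e^{-i\omega}$, so that $\chi=(\pi-\omega)/2$. Then $F$ is the gradient of a convex function, and (4) follows by telescoping. Assume now that $\theta>0$.

*The symbol.* On the upper half-plane define, with principal branches,
$$W(\tau)=e^{i\theta/2}\,(1-e^{2\pi i\tau})^{\theta/\pi-1}(1+e^{2\pi i\tau})^{-\theta/\pi}.$$
This function is $1$-periodic. For $0<t<1/2$, its boundary values are
$$W(t)=ie^{-i\pi t}\nu(t),\qquad W(-t)=-ie^{i\theta}e^{i\pi t}\nu(t),\tag{5}$$
where $\nu(t)=\frac12(\sin\pi t)^{\theta/\pi-1}(\cos\pi t)^{-\theta/\pi}$ is positive and integrable. Since $|1-sw|\ge|1-w|/2$ for $|w|=1$ and $s\in[0,1]$, we also have
$$|W(t+iy)|\le2|W(t)|.\tag{6}$$
For $\omega\in[0,2\pi]$, put
$$N(\omega)=\int_0^{1/2}e^{i(\pi-\omega)t}\nu(t)\,dt,\qquad \hat q(\omega)=(1-e^{-i\omega})\frac{\overline{N(\omega)}}{N(\omega)}.$$
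The function $N$ is smooth, has positive real part, and satisfies $N(2\pi-\omega)=\overline{N(\omega)}$. In particular $q$ is real. The argument of $N$ lies between $0$ and $(\pi-\omega)/2$. Hence $\chi=(\pi-\omega)/2-2\arg N$ satisfies $|\chi|\le\pi/2$. Since $\hat q$ vanishes at both endpoints, two integrations by parts give $q_j=\mathcal O(j^{-2})$.

Because $W$ is a power series in $e^{2\pi i\tau}$, (6) and dominated convergence give
$$0=\int_{-1/2}^{1/2}W(t)e^{2\pi it}\,dt=iN(0)-ie^{i\theta}\overline{N(0)}.$$
So $\arg N(0)=\theta/2$, which completes (a).

*The extension.* By mollifying $F$ and subtracting its value at $0$, we may assume that $F$ is smooth. Set
$$h(\omega)=\frac{(1-e^{-i\omega})\hat x(\omega)}{N(\omega)\sin\theta},\qquad R(\tau)=\frac1{2\pi}\int_0^{2\pi}e^{i\omega\tau}h(\omega)\,d\omega.$$
Since $h$ is smooth and vanishes at both endpoints, $R(\tau)=\mathcal O((1+|\tau|)^{-2})$ on the closed upper half-plane. Since $h(2\pi-\omega)=\overline{h(\omega)}$, the vector $e^{-i\pi t}R(t)$ is real for real $t$.

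Let $H(\tau)=-\int_\tau^{\tau+i\infty}WR$. Then $H'=WR$, and Lemma 2 applies for every $y_0>0$. As $y_0\to0$, (6) shows that $H'(\cdot+iy_0)\to WR$ in $L^1(\mathbb R)$. Consequently $H(\cdot+iy_0)$ converges uniformly to $H_0(t)=\int_{-\infty}^tWR$. With $u=\operatorname{Re}H_0$ and $v=\operatorname{Re}(e^{-i\theta}H_0)$, we obtain
$$\int_{\mathbb R}\langle F(u),v'\rangle\,dt\ge0.\tag{7}$$

*The boundary values.* By (5), $H_0'$ takes values in $iV$ on $(k,k+\frac12)$, and in $ie^{i\theta}V$ on $(k-\frac12,k)$. So $u$ is constant on intervals of the first kind, and $v$ is constant on intervals of the second kind. Again by (5), the remaining increments are
$$u(k)-u(k-\tfrac12)=\frac{\sin\theta}{2\pi}\int_0^{2\pi}e^{ik\omega}hN\,d\omega=x_k-x_{k-1},$$
$$v(k+\tfrac12)-v(k)=\frac{\sin\theta}{2\pi}\int_0^{2\pi}e^{ik\omega}h\overline N\,d\omega=\sum_jq_{k-j}x_j.$$
Since $u(-\infty)=0$, it follows that $u=x_k$ on $[k,k+\frac12]$. Thus (7) is exactly (4). $\square$

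### 4.2 A family of discrete-time methods

To obtain a rate, we need a version of (4) with growing weights and a finite horizon. Fix $\delta\in(0,1/3]$, and put
$$\rho=1-\delta,\qquad \eta=\delta\log(1/\delta),\qquad M(\omega)=\eta+\sum_j\rho^{|j|}q_je^{-ij\omega}.$$
The sum is a Poisson integral of $\hat q$, so $\operatorname{Re}M\ge\eta$. Write $\log M=\sum_jc_je^{-ij\omega}$. The coefficients $c_j$ are real. Define
$$a(w)=\exp\sum_{j\ge1}c_{-j}w^j,\qquad b(w)=\exp\sum_{j\ge0}c_jw^j,$$
so that $M(\omega)=a(e^{i\omega})b(e^{-i\omega})$. We identify a power series with its sequence of coefficients.

**Lemma 4.** *The series $a,b,1/a,1/b$ have $\ell_1$ norms at most $\eta^{-C}$, and*
$$\frac{a(\rho)/b(\rho)}{a(0)/b(0)}\ge c\,\eta^{-(1-2\theta/\pi)}.$$

The proof is in the supplementary material. For sequences indexed by $0,\dots,K$, let $*$ denote causal convolution, and put $[\gamma,\xi]=\sum_{k=0}^K\langle\gamma_k,\xi_k\rangle$.

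**Lemma 5.** *Let $F$ be $\theta$-sectorial with $F(0)=0$, and let $\gamma_k=\rho^{-k}F(\rho^k\xi_k)$ for $0\le k\le K$. Then*
$$[a*\gamma,\,b*\xi]\ge\eta\,[\gamma,\xi].$$

*Proof.* First let $(\xi_k)_{k\ge0}$ be any finitely supported sequence, and define $\gamma$ by the same formula. Apply (4) to $x_k=\rho^k\xi_k\mathbf 1_{k\ge l}$, multiply by $(1-\rho^2)\rho^{-2l}$, and sum over $l\in\mathbb Z$. The pair $(k,j)$ receives the weight $\rho^{-2\min(k,j)}=\rho^{-k-j}\rho^{|k-j|}$. Hence
$$\sum_{k,j}\rho^{|k-j|}q_{k-j}\langle\gamma_k,\xi_j\rangle\ge0.$$
By the factorization of $M$, this says that
$$\sum_{k\ge0}\langle(a*\gamma)_k,(b*\xi)_k\rangle\ge\eta\sum_{k\ge0}\langle\gamma_k,\xi_k\rangle.$$
Since $F$ is Lipschitz and $a,b\in\ell_1$, the inequality extends to all $\xi\in\ell_2$.

Now extend the given $\xi_0,\dots,\xi_K$ so that $(b*\xi)_k=0$ for $k>K$. This extension lies in $\ell_2$ because $1/b\in\ell_1$. The sum on the left then stops at $K$, and every term on the right is nonnegative by monotonicity. $\square$

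Let $(a_g,b_g)$ and $(a_\Phi,b_\Phi)$ be the factors for the angles $\theta_g$ and $\theta_\Phi$. We choose weights for which the two instances of Lemma 5 cancel:
$$P=\frac{a_\Phi}{b_g},\qquad Q=\frac{a_g}{b_\Phi},\qquad \sum_{j\ge0}\alpha_jw^j=\frac{P(\rho w)}{P(\rho)},\qquad \sum_{j\ge0}\beta_jw^j=\frac{Q(\rho w)}{Q(\rho)}.\tag{8}$$
The numbers $P(\rho),Q(\rho),\alpha_0,\beta_0$ are positive, and $\sum\alpha_j=\sum\beta_j=1$. Applying Lemma 4 to both angles gives
$$\alpha_0\beta_0\le C\eta^p.\tag{9}$$

---

**Algorithm 1** Accelerated mirror descent with field $g$, link $\Phi$, weights (8), and $I$ inner steps

1. Initialize $x^{(-1)}=x_0$.
2. For $k=0,1,\dots$, perform steps 3–6.
3. $x^-=x_0+\sum_{j=0}^{k-1}\alpha_{k-j}\big(\Phi(z^{(j)})-x_0\big)$.
4. $z^-=z_0-\mu^{-1}\sum_{j=0}^{k-1}\beta_{k-j}\,g(x^{(j)})$.
5. Obtain $x^{(k)}$ from $x^{(k-1)}$ by $I$ applications of $T_k(x)=x^-+\alpha_0\big(\Phi(z^--\beta_0g(x)/\mu)-x_0\big)$.
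6. $z^{(k)}=z^--\beta_0\,g(x^{(k)})/\mu$.

---

As in [12], the dual variable accumulates the field and the primal variable combines past values of the link. When both angles vanish, the weights are geometric.

If $\Phi$ is a mirror map, the primal combination is convex, so $g$ is evaluated only in $\mathcal X$. To see this, apply (4) to $F(x)=\max(x,0)$ on $\mathbb R$, with one entry equal to $1$ and another very negative. This gives $q_j\le0$ for $j\ne0$. Since $\sum q_j=0$, we can write $M=(q_0+\eta)(1-h)$, where $h$ has nonnegative coefficients of sum less than one. Thus $c_j\le0$ for $j\neq0$, and $1/b$ has nonnegative coefficients. Finally, $\theta_\Phi=0$ gives $a_\Phi=1$, so $\alpha_j\ge0$.

### 4.3 Convergence rate

**Theorem 2.** *There are $\delta$ and $I$, depending only on $\kappa$ and the angles, with $1/\delta\le C\kappa^{1/p}\log(2\kappa)$ and $I\le C\log(2\kappa)$, such that Algorithm 1 satisfies*
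$$\|z^{(k)}-\bar z\|_*\le(2\kappa)^C(1-\delta)^k\,\|z_0-\bar z\|_*\qquad\text{for all }k\ge0.$$
*It therefore solves (3) to relative accuracy $\varepsilon\in(0,1)$ with*
$$\mathcal O\big(\kappa^{1/p}\log^2(2\kappa)\log(2\kappa/\varepsilon)\big)$$
*evaluations of $g$ and $\Phi$.*

*Proof.* We work in the balanced norm. Choose $\delta$ so that $\eta=c\kappa^{-1/p}$, with $c$ small enough that (9) gives $\alpha_0\beta_0\kappa\le1/2$. Since $\eta\le\sqrt\delta$, we have $1/\delta\le2\eta^{-1}\log(1/\eta)$, as required. Below, $\Lambda$ denotes quantities that are at most $(2\kappa)^C$ and are independent of $I$ and of the horizon $K$.

*The inner error.* The map $T_k$ is $\frac12$-Lipschitz. If $y$ is its fixed point and $I\ge1$, then
$$\|x^{(k)}-y\|\le2^{-I}\|x^{(k-1)}-y\|\le2^{1-I}\|x^{(k)}-x^{(k-1)}\|.$$
Hence $d_k=x^{(k)}-T_k(x^{(k)})$ satisfies
$$\|d_k\|\le3\cdot2^{-I}\|x^{(k)}-x^{(k-1)}\|.\tag{10}$$

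*The error equations.* For $0\le k\le K$, let
$$\xi_k=\frac{x^{(k)}-\bar x}{\rho^k},\quad \gamma_k=\frac{g(x^{(k)})-g(\bar x)}{\mu\rho^k},\quad \zeta_k=\frac{z^{(k)}-\bar z}{\rho^k},\quad \varphi_k=\frac{\Phi(z^{(k)})-\bar x}{\rho^k}.$$
Using $g(\bar x)/\mu=z_0-\bar z$ and $\sum\alpha_j=\sum\beta_j=1$, the algorithm becomes
$$\xi=\frac{P*\varphi}{P(\rho)}+e,\qquad \zeta=-\frac{Q*\gamma}{Q(\rho)}+e',\tag{11}$$
where
$$e_k=\rho^{-k}\Big(d_k+\sum_{j>k}\alpha_j\,(x_0-\bar x)\Big),\qquad e'_k=\rho^{-k}\sum_{j>k}\beta_j\,(z_0-\bar z).$$
Let $|\cdot|$ be the $\ell_2$ norm over $0\le k\le K$, with entries measured in $\|\cdot\|$ or $\|\cdot\|_*$ as appropriate. Put
$$Y=\max(|\xi|,|\gamma|,|\zeta|,|\varphi|),\qquad S=|e|+|e'|.$$
The sequence $\rho^{-k}\sum_{j>k}\alpha_j=\sum_{i\ge1}\rho^iP_{k+i}/P(\rho)$ has $\ell_1$ norm at most $\|P\|_1\|1/P\|_1/\delta\le\Lambda$. The same holds for $\beta$. Together with (10) and $\|x_0-\bar x\|\le\sqrt\kappa\|z_0-\bar z\|_*$, this gives
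$$S\le\Lambda\|z_0-\bar z\|_*+9\cdot2^{-I}Y.\tag{12}$$

*The cancellation.* Apply Lemma 5 to $(g(\bar x+\cdot)-g(\bar x))/\mu$ and to $\Phi(\bar z+\cdot)-\bar x$. Substituting (11), and using $b_gP=a_\Phi$ and $b_\Phi Q=a_g$, we get
$$\eta P(\rho)[\gamma,\xi]\le[a_g*\gamma,\,a_\Phi*\varphi]+P(\rho)[a_g*\gamma,\,b_g*e],$$
$$\eta Q(\rho)[\varphi,\zeta]\le-[a_g*\gamma,\,a_\Phi*\varphi]+Q(\rho)[a_\Phi*\varphi,\,b_\Phi*e'].$$
The first terms on the right cancel when we add. Both left sides are nonnegative, so Lemma 4 and Young's convolution inequality give
$$[\gamma,\xi]+[\varphi,\zeta]\le\Lambda YS.$$
At least one angle is less than $\pi/2$. By Lemma 1(a), therefore, $\min(|\gamma|,|\varphi|)^2\le\Lambda YS$.

On the other hand, (11) and Lipschitz continuity give
$$|\gamma|\le\sqrt\kappa|\xi|,\qquad |\xi|\le\Lambda|\varphi|+S,\qquad |\varphi|\le\sqrt\kappa|\zeta|,\qquad |\zeta|\le\Lambda|\gamma|+S.$$
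Thus $Y\le\Lambda(\min(|\gamma|,|\varphi|)+S)\le\Lambda(\sqrt{YS}+S)$, which implies $Y\le\Lambda S$.

Choose $I=\mathcal O(\log2\kappa)$ so that the last term of (12) can be absorbed. Then $Y\le\Lambda\|z_0-\bar z\|_*$ for every $K$, and this bounds $\|\zeta_K\|_*$. $\square$

To remove the regularization we need a substitute for the Bregman divergence. Define
$$D(u)=\sup_{z\in E^*}\langle z_0-z,\Phi(z)-u\rangle.$$
For a mirror map, convexity of $\psi^*$ and Fenchel's inequality give
$$D(u)\le\psi(u)+\psi^*(z_0)-\langle z_0,u\rangle=D_\psi(u,x_0).$$
For any link with $\theta_\Phi<\pi/2$, write $z_0-z=(z_0-z^\star)-(z-z^\star)$ and use Lemma 1(a). This gives
$$D(\Phi(z^\star))\le\tfrac14(1+\tan\theta_\Phi)^2L_\Phi\|z_0-z^\star\|_*^2.\tag{13}$$

**Theorem 3.** *Let $k\ge C$ and $G=\|g(x_0)\|_*$. With a suitable $\mu$ and at most $k$ evaluations of $g$ and $\Phi$, Algorithm 1 produces $\tilde x\in\mathcal X$ such that, for all $u\in\mathcal X$,*
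$$\langle g(\tilde x),\tilde x-u\rangle\le CL_gL_\Phi D(u)\Big(\frac{\log^3k}{k}\Big)^p+\frac{G\|x_0-u\|+G^2/L_g}{k^2}.$$

*Proof.* Choose $\mu$ so that $\kappa=(ck/\log^3k)^p$, and take $\varepsilon=k^{-11}$. For small $c$, Theorem 2 yields, within the budget, a point $\tilde z$ with $\|\tilde z-\bar z\|_*\le\varepsilon\|z_0-\bar z\|_*$. Let $\tilde x=\Phi(\tilde z)$. Since $g(\tilde x)=\mu(z_0-\tilde z)+\mu\Psi(\tilde z)$,
$$\langle g(\tilde x),\tilde x-u\rangle\le\mu D(u)+\mu\|\Psi(\tilde z)\|_*\|\tilde x-u\|.$$
Lemma 1(b) gives $\|z_0-\bar z\|_*\le C\kappa G/\mu$. As $\Psi$ is $2\kappa$-Lipschitz, we obtain
$$\mu\|\Psi(\tilde z)\|_*\le C\varepsilon\kappa^2G,\qquad \|\tilde x-x_0\|\le C\kappa^2G/L_g.$$
Finally $\kappa\le k^2$, so $C\varepsilon\kappa^4\le k^{-2}$ for large $k$. $\square$

In particular, suppose that $\theta_\Phi<\pi/2$ and that $g$ vanishes at $x^\star=\Phi(z^\star)$. Then $G\le L_gL_\Phi\|z_0-z^\star\|_*$, and (13) gives
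$$\langle g(\tilde x),\tilde x-x^\star\rangle\le CL_gL_\Phi^2\|z_0-z^\star\|_*^2\Big(\frac{\log^3k}{k}\Big)^p.\tag{14}$$

### 4.4 Examples

**Strongly monotone equations.** In Euclidean space, let $g$ be $\theta$-sectorial, $L$-Lipschitz and $\mu$-strongly monotone, and let $\Phi$ be the identity. The solution of (3) is a proximal step, which at least halves the distance to the zero of $g$. Solving (3) with $\varepsilon=1/6$ reduces that distance by a factor $3/4$. By restarting, we reach relative accuracy $\varepsilon$ with
$$\mathcal O\big(\kappa^{\pi/(2\pi-2\theta)}\log^3(2\kappa)\log(2/\varepsilon)\big)$$
evaluations, where $\kappa=L/\mu$. For $3$-cyclically monotone fields, the power is $\kappa^{3/4}$.

**Asymmetric routing on the simplex.** Let $x$ be a distribution over $n$ paths, and let $g(x)=A^\top\ell(Ax)$, where $A$ is the edge-path incidence matrix. Suppose the Lipschitz delay map $\ell$ satisfies, for some $\theta\in(0,\pi/2]$ and almost everywhere,
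$$\sum_{j\ne i}\big(|\partial_j\ell_i|+|\partial_i\ell_j|\big)\le2\sin\theta\;\partial_i\ell_i\qquad\text{for all }i.$$
Such a game generally has no potential. In the complex quadratic form of $D\ell$, the off-diagonal part has modulus at most $\sin\theta$ times the diagonal part. Hence $g$ is $\theta$-sectorial.

Use the $\ell_1$ norm and the entropic link $\Phi(z)_i=e^{z_i}/\sum_je^{z_j}$, with $z_0=0$. Then $L_\Phi\le1$ and $D(u)\le\log n$. Theorem 3 bounds the equilibrium gap at the rate $k^{-2+2\theta/\pi}$, up to logarithms.

## 5 Lower bounds

A deterministic method may evaluate $g$ or $\Phi$ at arbitrary points, chosen from the previous answers. It knows the angles and the Lipschitz constants. Like Algorithm 1, it has no access to the geometry other than through the link. This matters only when $\theta_\Phi>0$, where a method that was given the underlying Hilbert norm could build a mirror map of its own.

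**Theorem 4.** *Let $k\ge1$, $n\ge3k+5$ and $z_0=0$. Fix a deterministic method that makes at most $k$ evaluations. For each statement below, there are a Hilbert norm on $\mathbb R^n$, an affine $\theta_g$-sectorial field and a linear $\theta_\Phi$-sectorial link, both $1$-Lipschitz, for which the statement holds.*

*(a) For a prescribed $\mu=1/\kappa\le1$, we have $\|\bar z\|_*=1$, and the output $\tilde z$ satisfies*
$$\|\tilde z-\bar z\|_*\ge\tfrac12\exp\big(-3k\kappa^{-1/p}\big).$$

*(b) The field vanishes at a point $x^\star=\Phi(z^\star)$ with $\|z^\star\|_*=1$, and the output $\tilde x$ satisfies*
$$\langle g(\tilde x),\tilde x-x^\star\rangle\ge\frac{\cos\theta_g}{4e^3(2k+1)^p}.$$

*If $\theta_\Phi=0$, the norm is the standard Euclidean norm and $\Phi$ is the identity.*

The proof combines a polynomial inequality of the type in [17] with a two-space version of Nemirovski's resisting oracle [14]. Put $\Theta=\theta_g+\theta_\Phi$ and $\Sigma=\{se^{it\Theta}:0<s\le1,\ |t|<1\}$.

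**Lemma 6.** *For each of the following inequalities, there are $d=k+2$ points $\lambda_j\in\Sigma$ and a probability vector $(\sigma_j)$ such that it holds for every real polynomial $R$ of degree at most $k$:*
$$R(-1/\kappa)^2\le4e^{6k\kappa^{-1/p}}\sum_j\sigma_j|R(\lambda_j)|^2,\tag{15}$$
$$R(0)^2\le4e^3(2k+1)^p\sum_j\sigma_j|\lambda_j|\,|R(\lambda_j)|^2.\tag{16}$$

The proof is in the supplementary material.

*Proof of Theorem 4.* Use (15) for (a), and (16) for (b). Write $\lambda_j=s_je^{it_j\Theta}$. On the Euclidean space $V=\mathbb C^d\cong\mathbb R^{2d}$, define
$$A=\operatorname{diag}(s_je^{it_j\theta_g}),\qquad B=\operatorname{diag}(e^{it_j\theta_\Phi}),\qquad g(x)=Ax+b,\qquad \Phi(z)=Bz.$$
Both maps are $1$-Lipschitz and have the required angles, and $AB=\operatorname{diag}(\lambda_j)$. Let $v=(\sqrt{\sigma_j})_j$, and let
$$\mathcal K_l=\operatorname{span}\{(AB)^ib:0\le i<l\}.$$

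*Outputs in the Krylov spaces.* For (a), take $b=-(\mu+AB)v$, so that $\bar z=v$. Every $z\in\mathcal K_k$ satisfies $\bar z-z=R(AB)v$ for a real polynomial $R$ of degree at most $k$ with $R(-\mu)=1$. Then (15) gives the bound.

For (b), take $z^\star=v$ and $b=-ABv$. Every $x\in B\mathcal K_k$ satisfies $x^\star-x=BR(AB)v$ for such a polynomial with $R(0)=1$. Hence
$$\langle g(x),x-x^\star\rangle\ge\cos\theta_g\sum_j\sigma_j|\lambda_j|\,|R(\lambda_j)|^2,$$
and (16) gives the bound.

*Arbitrary methods.* Since $|t_j|<1$, we have $\langle z,Bz\rangle>0$ for $z\ne0$. The pairing between $\mathcal K_l$ and $B\mathcal K_l$ is therefore nondegenerate. Let $l_*=\max_l\dim\mathcal K_l$. Biorthogonalization gives dual bases $(e_j)$ and $(e_j^*)$ of $V$ whose first $l$ vectors span $B\mathcal K_l$ and $\mathcal K_l$ respectively, for every $l\le l_*$. If $B=I$, take a single orthonormal basis.

Given orthonormal vectors $u_1,\dots,u_{2d}\in\mathbb R^n$ with span $U$, identify $E$ with $V\oplus U^\perp$ by $u_j\mapsto e_j$. Identify $E^*$ with $V\oplus U^\perp$ by $u_j\mapsto e_j^*$. These identifications preserve the pairing. Use them to transport the Euclidean norm and the maps $g\oplus0$ and $\Phi\oplus\mathrm{id}$. The angles and Lipschitz bounds are preserved.

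We choose the $u_j$ as the method runs. Before answering query $l\le l_*$, choose $u_l$ orthogonal to the earlier $u_j$ and to the first $l$ queries. At the end, choose the remaining $u_j$ orthogonal also to all queries and to the output. This is possible because $n\ge2d+k+1$.

The $V$-component of query $l$ then lies in $B\mathcal K_{l-1}$ if the query is primal, and in $\mathcal K_{l-1}$ if it is dual. The $V$-component of the answer lies in $\mathcal K_l$ or in $B\mathcal K_{l-1}$, respectively. So each answer depends only on vectors already chosen, and it agrees with the final instance. The $V$-component of the output lies in $\mathcal K_k$ in case (a), and in $B\mathcal K_k$ in case (b). Its $U^\perp$-component cannot reduce either error. $\square$

Part (a) shows that the power $\kappa^{1/p}$ in Theorem 2 is optimal. Applied to $g+\mu\,\mathrm{id}$, it does the same for the strongly monotone equations of Section 4.4. Part (b) matches (14) whenever both angles are less than $\pi/2$. If $\theta_g=0$, the left side in (b) equals $2(f(\tilde x)-f^\star)$, so the bound also applies to function values. If an angle equals $\pi/m$, the corresponding affine map is $m$-cyclically monotone by [1]. This establishes the two middle rows of the table in the introduction.

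## 6 Conclusion

Acceleration persists without potentials, at an exponent that decreases linearly with the angles of the field and the link. Nonlinear problems have the same optimal exponent as linear ones, and the exponent $2$ occurs only when both angles vanish. The weights must change with the angles, since the original ODE loses its guarantee for every smooth link that is not a mirror map.

Several questions remain. Our upper and lower bounds differ by logarithmic factors, which are known to be unnecessary in the two classical cases. The analysis assumes that the field is sectorial on the whole space, even when it is evaluated only on $\mathcal X$. We count evaluations only, and Algorithm 1 stores its full history. Finally, the lower bounds do not cover randomized methods or oracles that supply transposed Jacobians.

# Supplementary material

## 1 Proof of Lemma 1

(a) Let $J$ satisfy (2) and have operator norm at most $L$. Apply the Cauchy–Schwarz inequality to its symmetric part. For the antisymmetric part, apply (2) to $(su,v/s)$ and optimize over $s>0$. Together these give
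$$|\langle Ju,v\rangle|\le(1+\tan\theta)\sqrt{\langle Ju,u\rangle\langle Jv,v\rangle}.$$
Hence $\|Ju\|_*^2\le(1+\tan\theta)^2L\langle Ju,u\rangle$. For smooth $F$, apply this to the average Jacobian on the segment from $y$ to $x$. The general case follows by mollification.

(b) Use the balanced norm. Put
$$\zeta=z-z',\qquad \varphi=\Phi(z)-\Phi(z'),\qquad \gamma=\big(g(\Phi(z))-g(\Phi(z'))\big)/\mu,$$
and $d=\zeta+\gamma=\Psi(z)-\Psi(z')$. Then $\langle d,\varphi\rangle=\langle\zeta,\varphi\rangle+\langle\gamma,\varphi\rangle$, and both terms are nonnegative.

If $\theta_\Phi<\pi/2$, part (a) gives $\|\varphi\|\le C\sqrt\kappa\|d\|_*$, so $\|\gamma\|_*\le C\kappa\|d\|_*$. Otherwise $\theta_g<\pi/2$, and part (a) gives $\|\gamma\|_*^2\le C\kappa\|d\|_*\|\zeta\|_*$. In either case, $\|\zeta\|_*\le\|d\|_*+\|\gamma\|_*$ yields $\|\zeta\|_*\le C\kappa\|d\|_*$.

So $\Psi$ is injective and has closed range. Its range is also open, by invariance of domain. Hence $\Psi$ is onto. $\square$

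## 2 Proof of Lemma 4

We first collect estimates for $|\omega|\le\pi$. The function $\hat q$ is Lipschitz on the circle, and so is its Poisson integral, with the same constant. Since $q_j=\mathcal O(j^{-2})$, we have $\sum_j|q_j|(1-\rho^{|j|})\le C\eta$. Thus
$$\operatorname{Re}M\ge\eta,\qquad |M'|\le C,\qquad |M-\hat q|\le C\eta.$$
For $s\ge0$ it follows that $|M+s|\ge\eta+s$ and $|M+s|\ge2|\omega|/\pi-C(\eta+s)$. Combining these,
$$|M(\omega)+s|\ge c(|\omega|+\eta+s).$$

*The norms.* Let $\|h\|_A$ denote the $\ell_1$ norm of the Fourier coefficients of $h$. Splitting the sum at $|j|=1/\sigma$ and applying Cauchy–Schwarz gives, for $0<\sigma\le2$,
$$\|h\|_A\le C\big(\sigma^{-1/2}\|h\|_{L^2}+\sigma^{1/2}\|h'\|_{L^2}\big).$$
Take $h=1/(M+s)$ and $\sigma=\eta+s$, with $s\in[0,1]$. Then $\|h\|_{L^2}\le C\sigma^{-1/2}$ and $\|h'\|_{L^2}\le C\sigma^{-3/2}$, so $\|h\|_A\le C/(\eta+s)$. Also $\|\log(M+1)\|_A\le C$, because this function and its derivative are bounded. From
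$$\log M=\log(M+1)-\int_0^1\frac{ds}{M+s}$$
we obtain $\sum_j|c_j|\le C\log(1/\eta)$. Exponentiating in the convolution algebra $\ell_1$ gives the four norm bounds.

*The ratio.* Since $\arg M(\omega)=\sum_{j\ge1}(c_{-j}-c_j)\sin j\omega$, the logarithm of the ratio equals
$$\sum_{j\ge1}(c_{-j}-c_j)\rho^j=\frac2\pi\int_0^\pi\arg M(\omega)\,\Pi(\omega)\,d\omega,\qquad \Pi(\omega)=\frac{\rho\sin\omega}{\delta^2+4\rho\sin^2(\omega/2)}.$$
We have $0\le\Pi(\omega)\le1/\omega$. Since $M(0)$ is real and $|M'|\le C$, we also have $|\arg M|\le C\omega/\eta$. So the interval $[0,\eta]$ contributes $\mathcal O(1)$.

On $[\eta,\pi]$ we have $M/\hat q=1+\mathcal O(\eta/\omega)$, and both $\arg M$ and $\chi$ lie in $[-\pi/2,\pi/2]$. Using $\delta\le\eta$, we get
$$\arg M(\omega)=\frac\pi2-\theta+\mathcal O\Big(\omega+\frac\eta\omega\Big),\qquad \omega\,\Pi(\omega)=1+\mathcal O\Big(\omega^2+\frac{\eta^2}{\omega^2}\Big).$$
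The logarithm of the ratio is therefore $(1-2\theta/\pi)\log(1/\eta)+\mathcal O(1)$. $\square$

## 3 Proof of Lemma 6

We claim that every polynomial $T$ of degree at most $l$ satisfies
$$|T(\lambda)|\le\exp\big(3l|\lambda|^{1/p}\big)\sup_\Sigma|T|\qquad\text{for }|\lambda|\le1.\tag{17}$$
Normalize the supremum to $1$. The closure of $\Sigma$ contains $[0,1]$, and the unit disc lies in the ellipse $|\lambda|+|\lambda-1|\le3$. Bernstein's growth lemma gives $|T|\le(3+\sqrt8)^l\le6^l$ on the disc.

Consider $T(-v^p)$ on the half-disc $\{|v|\le1,\ \operatorname{Re}v\ge0\}$. On the diameter, $-v^p$ has argument $\pm\Theta$, so the modulus is at most $1$. On the arc, it is at most $6^l$. The harmonic measure of the arc at $v$ is $\frac4\pi\operatorname{Re}\arctan v\le\frac4\pi|v|$. Since $\frac4\pi\log6<3$, the two-constants theorem gives $|T(-v^p)|\le e^{3l|v|}$. Every point of the unit disc outside $\overline\Sigma$ has the form $-v^p$, and this proves (17).

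Applying (17) to $R$ gives
$$|R(-1/\kappa)|\le e^{3k\kappa^{-1/p}}\sup_\Sigma|R|.$$
Next apply (17) to $\lambda R(\lambda)^2$ on the circle $|\lambda|=(2k+1)^{-p}$, and use the maximum principle for $R$. This gives
$$|R(0)|\le\big(e^3(2k+1)^p\big)^{1/2}\sup_{\lambda\in\Sigma}|\lambda|^{1/2}|R(\lambda)|.$$

Each inequality has the form $|\mathcal L(R)|\le\Gamma\sup_\Sigma w|R|$, where $\mathcal L$ is a linear functional on a real space of dimension $k+1$ and $w$ is a positive weight. The dual unit ball of the norm $\sup_\Sigma w|R|$ is the closed convex hull of the functionals
$$R\mapsto w(\lambda)\operatorname{Re}\big(e^{i\phi}R(\lambda)\big),\qquad \lambda\in\Sigma,\ \phi\in\mathbb R.$$
The functional $\mathcal L/(2\Gamma)$ lies in the interior of this ball, hence in the convex hull itself. By Carathéodory's theorem it is a convex combination of $k+2$ of these functionals. Thus
$$|\mathcal L(R)|\le2\Gamma\sum_j\sigma_jw(\lambda_j)|R(\lambda_j)|.$$
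The Cauchy–Schwarz inequality now gives (15) and (16). $\square$
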